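# One Shared Continuous Variable Can Force Nearly the Whole Product of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctions of linear systems with no variables in common can be given convex hull formulations one at a time, with no loss of tightness. We ask how much of this economy survives when they share a few continuous variables. For exact formulations, almost none survives in the worst case. Given integers $m_1,\dots,m_N\ge2$ with product $K$, we construct disjunctions of $m_1,\dots,m_N$ polytopes, each polytope described by $O(\log^4K)$ inequalities, that share only one variable and have no convex hull formulation with fewer than $K^{1-o(1)}$ inequalities. Multiplying out these disjunctions is therefore nearly optimal. The worst-case lower bound extends to every connected pattern of shared variables. Approximation is much cheaper. When all variables lie in $[0,1]$ and a fixed number $k$ of them are shared, the convex hull can be approximated within $\varepsilon$ in every coordinate by a formulation whose size is $\varepsilon^{-k}$ times a polynomial in the size of the model. The exponent $k$ cannot be reduced below $k/2$.

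## 1 Introduction

A modeler who has written a problem as several disjunctions must decide which of them to combine. Giving each its own convex hull formulation keeps the model small, but the relaxation may be weak. Multiplying them out into one disjunction yields the convex hull of the whole problem, but disjunctions with $m_1,\dots,m_N$ terms then produce $K=m_1\cdots m_N$ terms. Balas [2] introduced the hierarchy of relaxations between these extremes, and the choice of partial products has been studied since [17].

In his account of disjunctive modeling, Hooker [13, Lemma 2] identifies a case in which the decision is easy. If the disjunctions have no variables in common, their separate formulations already describe the convex hull. This raises a natural question. *What does a convex hull formulation cost when the disjunctions have just one variable in common?* The variable might be a capacity that is chosen once and then used in $N$ otherwise unrelated activities.

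There are reasons to expect a low cost. If the shared variable is 0-1, we can fix it at each value and apply Hooker's lemma twice. If it is continuous, each disjunction restricts it to a union of intervals, so feasibility is easy to decide. If the disjuncts have few vertices, only a few values of the shared variable matter.

We show that the cost can nonetheless be nearly that of the full product. There are disjunctions of polytopes with short descriptions that share one continuous variable and require $K^{1-o(1)}$ inequalities, however many auxiliary variables are used. This worst case occurs for every connected pattern of shared continuous variables. Thus no rule based only on which disjunctions contain which variables can improve substantially on Hooker's lemma.

The reason is that $N$ separate disjunctions can together produce a concave function of the shared variable with $K$ pieces. This lets them simulate any bounded mixed 0-1 program with up to $\log_2K$ binary variables. In particular, linear optimization over two-term disjunctions with one shared variable is NP-hard when the dimension of the disjuncts is not fixed.

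We also show that the difficulty is one of precision. Suppose that all variables lie in $[0,1]$ and a fixed number $k$ of them are shared. Then a formulation of size $\varepsilon^{-k}$ times a polynomial in the size of the model approximates the convex hull within $\varepsilon$, whatever the coefficients. In the worst case, size $\varepsilon^{-k/2+o(1)}$ is necessary.

The closest earlier results concern algorithms. Two-stage problems with a fixed number of linking variables and blocks of fixed size are polynomially solvable. See Brand et al. [7] for bounded coefficients, and Del Pia [11] for a recent result that allows quadratic objectives. One variable attached to a large linear program is known to cause hardness when it carries a concave quadratic cost [11, 18] or controls a bilevel program [20]. In those results the nonconvexity is supplied by the problem class, whereas we must assemble it from a few disjunctions that see only the shared variable. Van Dessel and Glineur [21] show that a sum of minima of convex functions can have exponentially many local minima, using a separate coordinate for each summand. The approximate formulations of Bienstock and Muñoz [6] require small treewidth of the entire constraint graph and measure constraint violation. Ours allow arbitrary polytopes as disjuncts and measure distance to the true convex hull. We know of no earlier superpolynomial lower bound on formulation size for disjunctions that share a bounded number of variables.

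Section 2 treats exact formulations. It builds the concave function, illustrates it with an example, and derives the simulation and the lower bound. Section 3 treats approximate formulations, first for one shared variable and then in general. Borrowed techniques are credited where they are used.

## 2 Exact Formulations

The lower bound has two ingredients. One is a way to impose integrality through a single shared variable. The other is a set of about $K$ points that has a short mixed 0-1 description but requires nearly $K$ inequalities for its convex hull. Throughout the paper, logarithms have base 2 and $\|\cdot\|$ is the maximum norm.

### 2.1 Sharing Patterns

A *model* is a list of $N$ disjunctions. Disjunction $r$ has $m_r\ge2$ disjuncts, each a linear system with bounded solution set in the same set $V_r$ of continuous variables. The feasible set $F$ consists of the points that satisfy every disjunction. We write $M=\sum_rm_r$, and we let $s$ be the largest number of inequalities in a disjunct, counting an equation as two.

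A variable is *shared* if it belongs to at least two of the sets $V_r$, and $k$ denotes the number of shared variables. The *pattern* of a model records the numbers $m_r$ and which disjunctions contain each shared variable. Joining two disjunctions when they share a variable divides the pattern into connected components. We let $K$ be the largest product of the $m_r$ over a component.

A *linear formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto it. Its *size* is the number of inequalities. The continuous relaxation of a convex hull formulation is a linear formulation of $\operatorname{conv}F$. Our lower bounds therefore apply regardless of how many integer variables a convex hull formulation uses.

We need two standard facts. First, if nonempty polytopes have linear formulations of sizes $q_i$, then the convex hull of their union has one of size $\sum_i(q_i+1)$ [2, 15]. Second, $\operatorname{conv}(F_1\times F_2)=\operatorname{conv}F_1\times\operatorname{conv}F_2$, which is Hooker's lemma.

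**Theorem 1.** *(a) For every model, $\operatorname{conv}F$ has a linear formulation of size at most $KN(s+1)$.*

*(b) For every pattern there is a model with that pattern, with $s=O(k+\log^4K)$ and rational coefficients of $O(\log K)$ bits, such that every linear formulation of $\operatorname{conv}F$ has size at least $K^{1-o(1)}$. The term $o(1)$ depends only on $K$ and tends to zero as $K\to\infty$.*

Part (a) follows from the two facts by multiplying out each component and discarding empty terms. A connected pattern has $N\le\log K$, so when $k=1$ the two bounds agree up to a factor $K^{o(1)}$ on the models of part (b). The rest of this section proves part (b).

### 2.2 Folding Systems

For $h>0$, call the intervals $[ih,(i+1)h]$ with $i\in\mathbb Z$ the *$h$-cells*. Define
$$\Phi_h(t)=t^2-\tau^2,$$
where $|\tau|$ is the distance from $t$ to the nearest midpoint of an $h$-cell. On each cell, $\Phi_h$ is the tangent to $t^2$ at the midpoint.

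A small linear program can compute exponentially many pieces of this convex function by repeatedly folding an interval in half. The device goes back to Ben-Tal and Nemirovski [5] (see also [16]), and for the parabola it is the sawtooth construction of [4, 23]. We need a version with an error bound.

Fix an integer $n\ge0$, and let $d_j=2^{n-j-1}h$ for $j=0,\dots,n$. Note that $d_j-\sum_{l>j}d_l=h/2$. Let $U(h,n,t)$ be the set of vectors $u=(u_0,\dots,u_n)$ satisfying
$$u_0=t-d_0,\qquad \pm u_{j-1}-d_j\le u_j\le d_j,\quad j=1,\dots,n. \tag{1}$$
This is a linear system in $(t,u)$. We attach to it the affine cost
$$c(u)=\sum_{j=0}^n\left(2d_ju_j+d_j^2\right).$$
Define $\bar u(t)$ by $\bar u_0=t-d_0$ and $\bar u_j=|\bar u_{j-1}|-d_j$. Clearly $\|\bar u(t)-\bar u(t')\|\le|t-t'|$.

The midpoints of the $h$-cells in $[0,2^nh]$ are the $2^n$ numbers $d_0\pm d_1\pm\dots\pm d_n$. Every $t$ in this interval can therefore be written
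$$t=\sum_{j=0}^ne_jd_j+\tau,\qquad e_0=1,\quad e_j\in\{-1,1\},\quad|\tau|\le h/2. \tag{2}$$

**Lemma 2.** *If $t$ is given by (2), then*
$$\bar u_j(t)=e_j\Big(\tau+\sum_{l>j}e_ld_l\Big),\qquad j=0,\dots,n. \tag{3}$$
*Moreover, $\bar u(t)$ belongs to $U(h,n,t)$ and has cost $\Phi_h(t)$, and every $u\in U(h,n,t)$ satisfies*
$$c(u)\ge\Phi_h(t)+h\,\|u-\bar u(t)\|. \tag{4}$$

*Proof.* The right side of (3) has absolute value at most $h/2+\sum_{l>j}d_l=d_j$. Hence
$$\Big|\tau+\sum_{l\ge j}e_ld_l\Big|=d_j+e_j\Big(\tau+\sum_{l>j}e_ld_l\Big),$$
and (3) follows by induction on $j$. This also shows that $\bar u$ satisfies (1). The $j$th term of $c(\bar u)$ is $(\bar u_j+d_j)^2-\bar u_j^2$, which equals $t^2-\bar u_0^2$ for $j=0$ and $\bar u_{j-1}^2-\bar u_j^2$ otherwise. So $c(\bar u)=t^2-\bar u_n^2=\Phi_h(t)$.

Now let $u$ satisfy (1), and put $\delta_j=u_j-|u_{j-1}|+d_j\ge0$ for $j\ge1$. Then $u_j-\bar u_j=\delta_j+|u_{j-1}|-|\bar u_{j-1}|$. By induction,
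$$|u_j-\bar u_j|\le\sum_{l\le j}\delta_l,\qquad u_j-\bar u_j\ge\delta_j-\sum_{l<j}\delta_l.$$
It follows that
$$c(u)-c(\bar u)\ge2\sum_l\delta_l\Big(d_l-\sum_{j>l}d_j\Big)=h\sum_l\delta_l\ge h\,\|u-\bar u\|.\qquad\square$$

### 2.3 A Concave Function from Separate Disjunctions

We next obtain the concave function $-\Phi_1$ from disjunctions that share only $t$. Each disjunction handles one digit of $t$. It cannot see the choices made for the earlier digits, so it recomputes their effect with a private folding system.

Let $m_1,\dots,m_N\ge2$ have product $K$. Put $h_r=m_{r+1}\cdots m_N$, so that $h_0=K$ and $h_N=1$. Choose the integer $n_r\ge0$ so that $K\le2^{n_r}h_{r-1}<2K$, and let
$$O_r=\left\{\left(i-\tfrac{m_r+1}{2}\right)h_r \;:\; i=1,\dots,m_r\right\}.$$
An $h_{r-1}$-cell with midpoint $\sigma$ divides into $m_r$ cells of length $h_r$, whose midpoints are $\sigma+o$ for $o\in O_r$. Disjunction $r$ has variables $t,u^r,z_r$ and is
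$$\bigvee_{o\in O_r}\begin{pmatrix}0\le t\le K\\ u^r\in U(h_{r-1},n_r,t)\\ z_r=c(u^r)-2o\,u^r_{n_r}+o^2\end{pmatrix}. \tag{5}$$

**Lemma 3.** *For each fixed $t\in[0,K]$, the minimum of*
$$\sum_{r=1}^N2^{N-r}z_r-2^N\left(Kt-K^2/4\right) \tag{6}$$
*subject to the $N$ disjunctions (5) is $-\Phi_1(t)$.*

*Proof.* Once $t$ is fixed, the disjunctions can be treated separately. Consider disjunction $r$, and write $t$ as in (2) with $h=h_{r-1}$ and $n=n_r$. Since $2|o|<h_{r-1}$, inequality (4) shows that $z_r$ is minimized in every disjunct by $u^r=\bar u(t)$. The last component of this vector is $\pm\tau$, so the minimum in disjunct $o$ is
$$t^2-2\tau^2+(\pm\tau-o)^2.$$
The set $O_r$ is symmetric about zero. The least value of $(\pm\tau-o)^2$ is therefore the squared distance from $t$ to the nearest midpoint of an $h_r$-cell, which is $t^2-\Phi_{h_r}(t)$. Since $\tau^2=t^2-\Phi_{h_{r-1}}(t)$, we obtain
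$$\min z_r=2\Phi_{h_{r-1}}(t)-\Phi_{h_r}(t).$$
With weights $2^{N-r}$, these minima telescope to $2^N\Phi_K(t)-\Phi_1(t)$. Finally, $\Phi_K(t)=Kt-K^2/4$ on $[0,K]$. $\square$

### 2.4 Example: Two Disjunctions and Four Pieces

Take $m_1=m_2=2$, so that $0\le t\le4$. After simplification, the disjunctions (5) are
$$(z_1=6t-7)\vee(z_1=2t+1)$$
and
$$\begin{pmatrix}|t-2|-1\le u\le1\\ z_2=4t+u-11/4\end{pmatrix}\vee\begin{pmatrix}|t-2|-1\le u\le1\\ z_2=4t+3u-11/4\end{pmatrix}.$$
On the four unit cells, the least value of $z_1$ has slopes $6,6,2,2$, and the least value of $z_2$ has slopes $3,1,7,5$. The least value of $2z_1+z_2$ thus has slopes $15,13,11,9$. It is concave, and each cell uses a different pair of disjuncts.

The second disjunction supplies two concave bends, at $t=1$ and $t=3$, at the price of a convex bend at $t=2$. The first disjunction more than cancels that bend. Lemma 3 repeats this cancellation at every scale, which is why the numbers of pieces multiply.

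### 2.5 Simulating 0-1 Variables

Balancing the concave function against a convex one forces $t$ to the midpoint of a unit cell. Its binary digits can then be read from two more folding systems. Extracting digits from one parameter by a linear program is also the basis of the bilevel reduction in [20].

Let $p\ge1$ satisfy $2^p\le K$, and let $Q$ be a polytope in variables $(y,x)$ with $y\in\mathbb R^p$. To every disjunct of the first disjunction (5), add the constraint $(y,x)\in Q$ and the *decoder*
$$\begin{gathered}\tfrac12\le t\le2^p-\tfrac12,\qquad v^+\in U(1,p,t+\tfrac12),\qquad v^-\in U(1,p,t-\tfrac12),\\ 2y_j-1=v_j^+-v_j^-,\quad j=1,\dots,p.\end{gathered} \tag{7}$$
All variables are continuous, and none but $t$ is shared. Apart from the description of $Q$, each disjunct has $O(\log K)$ inequalities with coefficients of $O(\log K)$ bits. Let $g$ be the affine function obtained by adding $\frac12c(v^+)+\frac12c(v^-)$ to (6).

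**Theorem 4.** *The feasible set $F$ of this model has the following properties.*

*(i) At every point of $F$ we have $(y,x)\in Q$ and $g\ge\|y-\bar y\|$ for some $\bar y\in\{0,1\}^p$.*

*(ii) Every $(y,x)\in Q$ with $y\in\{0,1\}^p$ extends to a point of $F$ at which $g=0$.*

*In particular, $g=0$ defines a face of $\operatorname{conv}F$ that projects onto $\operatorname{conv}\{(y,x)\in Q:y\in\{0,1\}^p\}$.*

*Proof.* Take a point of $F$, and write $t=\sigma+\tau$ as in (2), with $h=1$, $n=p$ and $\sigma=\sum_je_jd_j$. Both $t+\frac12$ and $t-\frac12$ are at distance $\frac12-|\tau|$ from the nearest midpoint of a unit cell. Hence
$$\tfrac12\Phi_1(t+\tfrac12)+\tfrac12\Phi_1(t-\tfrac12)=t^2+\tfrac14-\left(\tfrac12-|\tau|\right)^2=\Phi_1(t)+|\tau|. \tag{8}$$
Lemmas 2 and 3, followed by the Lipschitz property of $\bar u$, now give
$$\begin{aligned}g&\ge|\tau|+\tfrac12\|v^+-\bar u(t+\tfrac12)\|+\tfrac12\|v^--\bar u(t-\tfrac12)\|\\ &\ge\tfrac12\|v^+-\bar u(\sigma+\tfrac12)\|+\tfrac12\|v^--\bar u(\sigma-\tfrac12)\|.\end{aligned}$$
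By (3), $\bar u_j(\sigma+\frac12)-\bar u_j(\sigma-\frac12)=e_j$. So the last expression is at least $\|y-\bar y\|$, where $\bar y_j=(1+e_j)/2$. This proves (i).

For (ii), let $e_j=2y_j-1$ and $t=d_0+\sum_{j\ge1}e_jd_j$. Set $v^\pm=\bar u(t\pm\frac12)$, and choose the variables of (5) to attain the minimum in Lemma 3. Then (7) holds by (3), and $g=0$ by (8). $\square$

**Corollary 5.** *Minimizing a linear function subject to $N$ two-term disjunctions of rational polytopes that share one continuous variable is NP-hard when $N$ and the dimension of the disjuncts are part of the input. If the problem can be solved in time $(2-\theta)^N$ times a polynomial in the input length, for some $\theta>0$, then so can satisfiability of a set of clauses in $N$ variables.*

*Proof.* Take $p=N$, and let $Q\subseteq[0,1]^N$ be defined by the usual inequalities for the clauses. They are satisfiable if and only if some point of $F$ has $g\le0$. $\square$

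A two-term disjunction of polytopes can be formulated with one 0-1 variable. The corollary therefore applies to two-stage mixed integer programs with one continuous first-stage variable and, in each scenario, one 0-1 variable and arbitrarily many continuous ones.

### 2.6 The Lower Bound

Theorem 4 and the known bound for the correlation polytope [12] already give a lower bound of $K^{\Omega(1)}$. To bring the exponent to $1-o(1)$, we use a lopsided version of the unique disjointness matrix of [12], in the spirit of [19]. The small additive shift, which comes from [8], will be needed in Section 3. The proof adapts the entropy arguments of Braverman and Moitra [10] and Braun and Pokutta [9].

Let $B\ge2$ and $w\ge1$ be integers, and let $\rho=1/(4B^3)$. For $a\in\{1,\dots,B\}^w$ and a tuple $A=(A_1,\dots,A_w)$ of subsets of $\{1,\dots,B\}$, let $f(a,A)$ be the number of indices $j$ with $a_j\notin A_j$.

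**Lemma 6.** *Suppose that $\lambda_\ell$ and $\mu_\ell$ are nonnegative functions with*
$$(1-f(a,A))^2+\rho=\sum_{\ell=1}^q\lambda_\ell(a)\mu_\ell(A)\quad\text{for all }a,A. \tag{9}$$
*Then $q\ge\big(B/(8\log B)\big)^w$.*

*Proof.* There are $Z=(B2^{B-1})^w$ pairs $(a,A)$ with $f=0$. Choose one uniformly, and then choose an index $L$ that equals $\ell$ with probability $\lambda_\ell(a)\mu_\ell(A)/(1+\rho)$.

Fix $j$, and let $\Omega_j=(L,A_{<j},a_{>j})$. For each triple $\omega=(\ell,A_{<j},a_{>j})$, define
$$\lambda_\omega(\alpha)=\sum_{a_{<j}}\lambda_\ell(a_{<j},\alpha,a_{>j}),\qquad \mu_\omega(S)=\frac1{Z(1+\rho)}\sum_{A_{>j}}\mu_\ell(A_{<j},S,A_{>j}),$$
where the sums are restricted by $a_i\in A_i$ for $i\ne j$. When $\alpha\in S$, the product $\lambda_\omega(\alpha)\mu_\omega(S)$ is the probability that $(\Omega_j,a_j,A_j)=(\omega,\alpha,S)$. Exactly $Z$ pairs violate $a_i\in A_i$ for $i=j$ alone, and (9) has value $\rho$ at each. Thus
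$$\sum_\omega\ \sum_{\alpha,S:\ \alpha\notin S}\lambda_\omega(\alpha)\mu_\omega(S)=\frac{\rho}{1+\rho}\le\rho. \tag{10}$$

Put $\kappa=1/(2B^2)$, and let $T_\omega$ be the set of $\alpha$ for which
$$\sum_{S\not\ni\alpha}\mu_\omega(S)\le\kappa\sum_{S\ni\alpha}\mu_\omega(S).$$
By (10), the probability that $a_j\notin T_{\Omega_j}$ is at most $\rho/\kappa=1/(2B)$. For any $\alpha,\alpha'\in T_\omega$ we have
$$\sum_{S\not\ni\alpha'}\mu_\omega(S)\le\frac{\kappa}{1+\kappa}\sum_S\mu_\omega(S)\le\kappa\sum_{S\ni\alpha}\mu_\omega(S).$$
A union bound over $\alpha'$ shows that the probability that $a_j\in T_{\Omega_j}$ but $T_{\Omega_j}\not\subseteq A_j$ is at most $B\kappa=1/(2B)$. So the event $a_j\in T_{\Omega_j}\subseteq A_j$ has probability at least $1-1/B$.

Consider the random variable that equals $|T_{\Omega_j}|$ on this event and zero otherwise, and let $\nu_j$ be its mean. Revealing whether the event occurs costs at most one bit. By concavity of the logarithm, the conditional entropies satisfy
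$$H(a_j\mid\Omega_j)\le1+\frac{\log B}{B}+\log(1+\nu_j)\le2+\log(1+\nu_j),$$
$$H(A_j\mid\Omega_j)\le1+B-\nu_j.$$
The chain rule, applied in decreasing order of $j$ for $a$ and in increasing order for $A$, gives
$$H(a\mid A,L)\le\sum_jH(a_j\mid\Omega_j),\qquad H(A\mid a,L)\le\sum_jH(A_j\mid\Omega_j).$$
Let $\nu$ be the average of the $\nu_j$. Since $H(A)\le wB$ and $H(a)\le w\log B$,
$$\frac{H(a,A\mid L)}w\le\min\big\{B+2+\log(1+\nu),\ B+1+\log B-\nu\big\}\le B+2+\log\log B.$$
For the last step, use the first term if $1+\nu\le\log B$ and the second otherwise. Finally, $H(a,A)=w(\log B+B-1)$, so that
$$\log q\ge H(a,A)-H(a,A\mid L)\ge w(\log B-3-\log\log B).\qquad\square$$

We now choose $Q$. Let $B=2^b$, and divide $y\in[0,1]^{bw}$ into $w$ blocks of length $b$. A 0-1 vector $y$ then encodes a tuple $a\in\{1,\dots,B\}^w$. The condition $a_j=\alpha$ is a conjunction of $b$ literals of the form $y_i$ or $1-y_i$. For $j<j'$, the condition that $a_j=\alpha$ and $a_{j'}=\alpha'$ is a conjunction of $2b$ literals. Introduce variables $x_{j\alpha}$ and $x_{j\alpha j'\alpha'}$ for these conjunctions. The polytope $Q_{b,w}$ is defined by $y\in[0,1]^{bw}$ and, for each conjunction $C$,
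$$0\le x_C\le\xi\ \text{ for each literal }\xi\text{ of }C,\qquad x_C\ge1-\sum_{\xi\in C}(1-\xi). \tag{11}$$
It has $O(bw^2B^2)$ inequalities. Put $W=2bw^2B^2$, and for each tuple $A$ define
$$\psi_A=1-\sum_j\sum_{\alpha\notin A_j}x_{j\alpha}+2\sum_{j<j'}\ \sum_{\alpha\notin A_j}\ \sum_{\alpha'\notin A_{j'}}x_{j\alpha j'\alpha'}.$$

**Lemma 7.** *Suppose that a set $F$ and an affine function $g$ have properties (i) and (ii) of Theorem 4 for $Q=Q_{b,w}$. Then $\psi_A+Wg\ge0$ on $\operatorname{conv}F$ for every $A$. If $R\supseteq F$ and $\psi_A+Wg\ge-\rho$ on $R$ for every $A$, then every linear formulation of $R$ has size at least $(B/(8b))^w-1$.*

*Proof.* When $y$ is a 0-1 vector encoding $a$, the constraints (11) make each $x_C$ the truth value of $C$. In that case $\psi_A=1-f+f(f-1)=(1-f)^2$, where $f=f(a,A)$.

At an arbitrary point of $F$, property (i) and (11) imply that each $x_C$ is within $2bg$ of the truth value of $C$ at $\bar y$. The absolute values of the coefficients of $x$ in $\psi_A$ sum to at most $w^2B^2$. Hence $\psi_A\ge-Wg$, which proves the first claim.

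The second claim follows by Yannakakis's argument [22]. Take a linear formulation of $R$ of size $q$. For each $a$, lift the point supplied by (ii) to a solution of the formulation. By Farkas's lemma, $\psi_A+Wg+\rho$ agrees on the solution set with a nonnegative combination of the constant 1 and the $q$ slacks. Evaluating at the lifted points gives a factorization (9) with $q+1$ terms, and Lemma 6 applies. $\square$

*Proof of Theorem 1(b).* We may assume that $K$ is large. Take a component with product $K$, and let $b=\lceil\log\log K\rceil$ and $w=\lfloor(\log K)/b\rfloor$. On this component use the model of Theorem 4 with $p=bw$ and $Q=Q_{b,w}$. Since $B\le2\log K$, each disjunct has $O(\log^4K)$ inequalities.

To obtain the prescribed pattern, replace $t$ in disjunction $r$ by a private copy $t_r$. In each of its disjuncts, equate $t_r$ to every shared variable that the pattern assigns to it. The component is connected, so all copies of $t$ are equal at every feasible point, and properties (i) and (ii) are preserved. In the other components, let every disjunct fix its variables at zero.

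Lemma 7 with $R=\operatorname{conv}F$ gives the lower bound $2^{w(b-\log(8b))}-1$. This is $K^{1-o(1)}$, because $wb\ge\log K-b$ and $b\to\infty$. $\square$

## 3 Approximate Formulations

The models just constructed encode exponentially many alternatives in the values of one variable. We now show that at limited precision a short list of values suffices, in any model with a fixed number of shared variables.

In this section we assume that $F$ is nonempty and that every disjunct confines its variables to $[0,1]$. Any model can be rescaled in this way, so that errors are measured relative to the ranges of the variables. We write $t\in\mathbb R^k$ for the vector of shared variables. An *$\varepsilon$-relaxation* is a set that contains $\operatorname{conv}F$ and whose points all lie within $\varepsilon$ of $\operatorname{conv}F$ in the maximum norm.

Call a finite set $G\subseteq\mathbb R^k$ *$\varepsilon$-sufficient* if every point of $F$ is within $\varepsilon$ of a point of $F$ with $t\in G$. Once $t$ is fixed, the disjunctions have no variables in common. The convex hull of each nonempty slice therefore has a formulation of size at most $M(s+1)$.

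Take the convex hull of the slices with $t\in G$, and add a vector whose coordinates range over $[-\varepsilon,\varepsilon]$. There are at most $Ns\le Ms/2$ coordinates. The result is an $\varepsilon$-relaxation with a linear formulation of size at most
$$|G|\big(M(s+1)+1\big)+Ms\le2(s+1)M|G|. \tag{12}$$
It remains to find a small sufficient set. A uniform grid will not do, because it may miss the feasible values of $t$ altogether.

### 3.1 Example: One Shared Variable

Let $k=1$. Each nonempty disjunct projects onto an interval of the $t$-axis. Mark the endpoints of these intervals, divide each gap between consecutive marks into $\lceil1/\varepsilon\rceil$ equal parts, and let $G$ consist of the marks and division points. Then $|G|\le2M\lceil1/\varepsilon\rceil$.

This set is $\varepsilon$-sufficient for $0<\varepsilon\le1$. Take $x\in F$ whose shared value $t$ lies in a gap $(\alpha,\beta)$, and let $P$ be a term of the product that contains $x$. The projection of each disjunct in $P$ contains $[\alpha,\beta]$, and so the projection of $P$ does too. The points $(1-\varepsilon)x+\varepsilon x'$ with $x'\in P$ are feasible and within $\varepsilon$ of $x$. Their shared values cover a subinterval of $[\alpha,\beta]$ of length $\varepsilon(\beta-\alpha)$, which meets $G$.

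Slicing gives $\operatorname{conv}F$ exactly if $G$ contains the $t$-coordinates of all vertices of all disjuncts. Indeed, if $x\in P$ has $t\notin G$, then $t$ is nonconstant on the smallest face containing $x$ in each disjunct of $P$. Directions in these faces that change $t$ at unit rate combine into a direction along which $x$ can move both ways in $P$. So $x$ is not a vertex of $P$. This explains why the models of Section 2 need disjuncts with many vertices.

### 3.2 Several Shared Variables

For $k\ge2$, the terms of the product can have exponentially many different projections. Each projection, however, is approximated up to a bounded dilation by the intersection of a few projections of disjuncts. This is a quantitative Helly theorem of the type introduced in [3]. The following version and its proof adapt those of [1, 14] to intersections that may have empty interior.

**Lemma 8.** *Let $k\ge1$, and let $C$ be the nonempty intersection of a nonempty finite family of polytopes $C_i\subseteq\mathbb R^k$, $i\in I$. There are a point $z\in C$ and a set $J\subseteq I$, with $1\le|J|\le2k+1$, such that every $t\in\bigcap_{i\in J}C_i$ satisfies*
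$$z\pm\frac{t-z}{k(k+2)}\in C.$$

*Proof.* Let $z$ be the centroid of $C$ in its affine hull, and translate so that $z=0$. Let $E$ be the span of $C$, and let $d=\dim E$. Collect the inequalities $a_l\cdot t\le\beta_l$ that define the polytopes $C_i$.

The inequalities with $\beta_l=0$ define the tangent cone of $C$ at 0, which is $E$. Their normals therefore positively span $E^\perp$. By Steinitz's theorem, at most $2(k-d)$ of them already do so, and we select these. If $d=0$, the selected inequalities force $t=0$, and we are done.

Otherwise restrict the remaining inequalities to $E$, and scale them so that $\beta_l=1$. The polar of $C$ in $E$ is then $C^\circ=\operatorname{conv}\{a_l\}$. A $d$-dimensional convex body with centroid 0 satisfies $-C\subseteq dC$, and hence $-C^\circ/d\subseteq C^\circ$.

Select $a_1,\dots,a_d$ among the $a_l$ so that their determinant has the largest absolute value. By Cramer's rule, every $a_l$ is a combination of these with coefficients in $[-1,1]$. The point $-(a_1+\dots+a_d)/d^2$ lies in $C^\circ$. By Carathéodory's theorem it is a convex combination of at most $d+1$ of the $a_l$, which we also select.

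We have selected at most $2k+1$ inequalities. Let $J$ index the polytopes that supplied them. Any $t\in\bigcap_{i\in J}C_i$ lies in $E$ and satisfies $a_j\cdot t\le1$ for $j\le d$ and $\sum_{j\le d}a_j\cdot t\ge-d^2$. Therefore $\sum_{j\le d}|a_j\cdot t|\le2d+d^2$. It follows that $|a_l\cdot t|\le k(k+2)$ for every $l$, as required. $\square$

**Theorem 9.** *Consider a feasible model with $k\ge1$ shared variables whose disjuncts confine their variables to $[0,1]$. For every $0<\varepsilon\le1$, it has an $\varepsilon$-relaxation with a linear formulation of size at most*
$$2(s+1)\,M^{2k+2}\left(\frac{13k^2}{\varepsilon}\right)^k.$$

*Proof.* For each of the $M$ disjuncts, let $C_i$ be the set of $t\in[0,1]^k$ for which it has a solution. Put $\Lambda=k(k+2)$ and $\delta=\varepsilon/(2\Lambda)$.

Consider any set $J$ with $1\le|J|\le2k+1$ for which $C_J=\bigcap_{i\in J}C_i$ is nonempty. The set $D_J=C_J-C_J$ is the unit ball of a norm on its span, and $C_J$ has diameter at most 1 in this norm. Let $G_J$ be a maximal subset of $C_J$ whose points are at distance greater than $\delta$ from each other in this norm. Then $C_J\subseteq G_J+\delta D_J$, and a comparison of volumes gives
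$$|G_J|\le(1+2/\delta)^k\le(13k^2/\varepsilon)^k.$$
Let $G$ be the union of these sets, of which there are at most $M^{2k+1}$. By (12), it is enough to show that $G$ is $\varepsilon$-sufficient.

Take $x\in F$ with shared part $t$. Let $P$ be a term of the product that contains $x$, and let $I$ index its disjuncts. These have no variables in common outside $t$, so the projection of $P$ onto the shared variables is $C=\bigcap_{i\in I}C_i$. Choose $z$ and $J$ by Lemma 8. Convexity of $C$ gives $D_J\subseteq2\Lambda(C-z)$.

The point $(1-\varepsilon)t+\varepsilon z$ lies in $C\subseteq C_J$. Some $\gamma\in G_J$ therefore satisfies
$$\gamma\in(1-\varepsilon)t+\varepsilon z+\delta D_J\subseteq(1-\varepsilon)t+\varepsilon C.$$
So $\gamma$ is the shared part of $(1-\varepsilon)x+\varepsilon x'$ for some $x'\in P$. This point belongs to $F$ and is within $\varepsilon$ of $x$. $\square$

### 3.3 The Cost of Precision

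The bound in Theorem 9 is a power of $1/\varepsilon$ whose exponent grows with $k$. The construction of Section 2 shows that this is unavoidable.

**Theorem 10.** *Fix $k\ge1$ and $\theta>0$. For every sufficiently small $\varepsilon>0$ there is a model with $k$ shared variables, all variables in $[0,1]$, $M=O(\log(1/\varepsilon))$ and $s=O(\log^2(1/\varepsilon))$, such that every linear formulation of an $\varepsilon$-relaxation has size at least $\varepsilon^{-k/2+\theta}$. The implied constants depend on $k$ and $\theta$.*

*Proof.* Fix $b$, and let $B=2^b$. For an integer $n\ge2$ to be chosen, take the disjunctions (5) with $N=n$ and every $m_r=B$, so that the parameter $K$ in (5) is $B^n$. Make $k$ disjoint copies, with shared variables $t_1,\dots,t_k$. Give each copy a decoder (7) with $p=bn$.

Place all $k$ decoders in the disjuncts of a single disjunction. Add there the constraints of $Q_{b,kn}$ on the $kbn$ decoded variables. Let $g$ be the sum of the $k$ functions from Theorem 4. The proof of that theorem applies to each copy, so properties (i) and (ii) hold. The model has $M=O(n)$ and $s=O(n^2)$, where constants now depend on $k$ and $b$.

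In every disjunct, each $t_i$ that occurs lies in $[0,B^n]$, each folding variable lies in its interval $[-d_j,d_j]$, and $|z_r|\le5B^{2n}$. Rescale these intervals to $[0,1]$. In the new variables, the absolute values of the coefficients of $g$ sum to $O(2^nB^{2n})$. Since $W=O(n^2)$, the corresponding sum for each $\psi_A+Wg$ is at most $\Gamma\,4^{(b+1)n}$, for a constant $\Gamma$.

Choose the largest $n$ with $\varepsilon\,\Gamma\,4^{(b+1)n}\le\rho$, so that
$$n=\frac{\log(1/\varepsilon)}{2b+2}-O(1).$$
By Lemma 7, $\psi_A+Wg$ is nonnegative on $\operatorname{conv}F$, and so it is at least $-\rho$ on every $\varepsilon$-relaxation. The same lemma then gives the lower bound
$$\left(\frac B{8b}\right)^{kn}-1=\Omega\left(\varepsilon^{-k(b-\log(8b))/(2b+2)}\right)$$
for $b\ge6$. The fraction $(b-\log(8b))/(2b+2)$ tends to $1/2$ as $b\to\infty$. A sufficiently large fixed $b$ proves the theorem. $\square$

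## 4 Conclusion

For exact convex hull formulations, the pattern of shared continuous variables gives essentially one worst-case guarantee, namely that separate components can be formulated separately. Within a component, one shared variable can make nearly the whole product necessary.

Two other kinds of information do help. With one shared variable, disjuncts that have few vertices admit a small exact formulation. With any fixed number of shared variables, arbitrary bounded disjuncts admit a polynomial-size formulation at any fixed tolerance relative to the ranges of the variables. In both cases one writes a new disjunction over values of the shared variables and applies Hooker's lemma inside each term.

Some questions are left open. (a) What is the correct exponent of $1/\varepsilon$ between $k/2$ and $k$? (b) Does the lower bound of Theorem 1 persist when the disjuncts are restricted to a structured class, such as network flow polytopes? (c) Which patterns with an unbounded number of shared variables admit polynomial-size approximate formulations?
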